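# A Note on Moment Conditions in Finite-Dimensional Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

We determine the error distributions for which the least squares estimator converges at rate $n^{-1/2}$ in every regression model of metric dimension $r$. For $r\ne2$, a finite moment of order $\max(r,2)$ is necessary and sufficient. For $r=2$, a logarithmic integral test appears. Models with a bi-Lipschitz parametrization obey a different criterion: finite variance suffices for one parameter, but not for two. In each case, the maximal risk is obtained up to constants, for every sample size and every centred error distribution. For individual models, a criterion is given in terms of leverages.

*2020 Mathematics Subject Classification:* 62J02, 62F12, 60E15, 60G17.
*Keywords & Phrases:* metric dimension, heavy tails, leverage, chaining.

## 1. Introduction

In a linear model, least squares needs only a finite error variance to converge at rate $n^{-1/2}$. For nonlinear models described by their metric structure, the known results require more moments as the dimension grows. VAN DE GEER (1986, Theorem 2.2) obtains the rate in metric dimension $r$ from more than $2r$ moments. We ask whether the dimension really has to enter, and what the exact condition on the errors is.

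We observe
$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The design points are fixed and distinct. The errors are i.i.d. and nondegenerate, with expectation zero. A function is identified with its vector of values, so the model $\mathcal G$ is a subset of $\mathbb R^n$. It is assumed to be closed and to contain $g_0$, and it may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|g\|_n=|g|/\sqrt n$ for the empirical norm. The least squares estimator $\hat g_n$ is any measurable choice of a point of $\mathcal G$ nearest to $y$. Put $\hat t=\hat g_n-g_0$, so that $|\hat t|=\sqrt n\,\|\hat g_n-g_0\|_n$.

Let $B(g,\rho)=\{g'\in\mathcal G:|g'-g|\le\rho\}$, and let $N(\delta,S)$ be the least number of closed $\delta$-balls covering $S$. For $r>0$, the family $\mathcal D_r$ consists of the models of *metric dimension* $r$ at $g_0$:
$$N(\delta,B(g_0,\rho))\le A(\rho/\delta)^r,\qquad 0<\delta\le\rho. \tag{1.1}$$
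Here $A$ is fixed, and sufficiently large in terms of $r$. Van de Geer imposes (1.1) only for small $\delta/\sqrt n$. For classes bounded in $\|\cdot\|_n$, this affects only the value of $A$.

The family $\mathcal E_d$ consists of the models $\{g_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ closed, such that
$$|\theta-\theta'|\le\|g_\theta-g_{\theta'}\|_n\le K|\theta-\theta'|,\qquad\theta,\theta'\in\Theta,$$
for a fixed $K>1$. Conditions of this kind are classical in nonlinear regression (see IVANOV (1976), SIEDERS AND DZHAPARIDZE (1987)). These models satisfy (1.1) at every point, with $r=d$.

We show that the rate $\mathcal O_P(n^{-1/2})$ holds throughout a family if and only if $\mathbb E\epsilon_1^2<\infty$ and the condition in Table 1 is met.

*Table 1.*

| Family | Additional condition |
|---|---|
| $\mathcal D_r$ with $r<2$, and $\mathcal E_1$ | none |
| $\mathcal D_2$ | $\int_1^\infty\big[\sup_{u\ge x}u^2\,\mathbb P(\lvert\epsilon_1\rvert>u)\big]\,x^{-1}\log x\,dx<\infty$ |
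| $\mathcal D_r$, $r>2$ | $\mathbb E\lvert\epsilon_1\rvert^r<\infty$ |
| $\mathcal E_2$ | $\mathbb P(\lvert\epsilon_1\rvert>x)=\mathcal O(1/(x^2\log x))$ |
| $\mathcal E_d$, $d\ge3$ | $\mathbb P(\lvert\epsilon_1\rvert>x)=\mathcal O(x^{-d})$ |

The best earlier sufficient condition known to us is finite variance together with a moment of order strictly greater than the dimension. It follows from Pisier's entropy bound (LEDOUX AND TALAGRAND (1991, Theorem 11.1)), whose integral diverges when the order equals the dimension. HAN AND WELLNER (2019) find sharp rates under heavy tails for nonparametric classes with random design. HAN AND WELLNER (2018) and KUCHIBHOTLA AND PATRA (2022) bound the rate through norms of local envelopes. We use these envelopes too, but need their whole distribution. We know of no earlier necessary and sufficient condition for $\mathcal D_r$ or $\mathcal E_d$ in dimension two or more.

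Section 2 contains the theorems and Section 3 gives examples. We first fix the remaining notation.

Let $m=\lfloor\log_2n\rfloor$ and $q(p)=\inf\{x\ge0:\mathbb P(|\epsilon_1|>x)\le p\}$. Put
$$q_l=q(2^{-l}),\qquad a_l=2^l\int_0^{2^{-l}}q(p)\,dp=\int_0^\infty\min\{1,2^l\,\mathbb P(|\epsilon_1|>x)\}\,dx .$$
Within a factor two, $a_l$ is the expected maximum of $2^l$ absolute errors. We have
$$\mathbb P(|\epsilon_1|>q_l)\le2^{-l}\le\mathbb P(|\epsilon_1|\ge q_l),\qquad q_l\le a_l,\qquad \mathbb E|\epsilon_1|1(|\epsilon_1|>q_l)\le2^{-l}a_l. \tag{1.2}$$
For $z=(z_0,\dots,z_m)\ge0$, define
$$\|z\|_{(s)}=\Big(\sum_{l=0}^m2^{-l}z_l^s\Big)^{1/s},\qquad\Phi(z)=\|z\|_{(2)}+\Psi(z),$$
with $\Psi$ as in Table 2. The weight $w_l$ in that table is, up to constants, the value of $\Phi$ at the $l$-th unit vector.

*Table 2.*

| Family | $\Psi(z)$ | $w_l$ |
|---|---|---|
| $\mathcal D_r$ with $r<2$, and $\mathcal E_1$ | $0$ | $2^{-l/2}$ |
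| $\mathcal D_2$ | $\big(\sum_{k=0}^m(k+1)\max_{k\le l\le m}2^{-l}z_l^2\big)^{1/2}$ | $(l+1)2^{-l/2}$ |
| $\mathcal D_r$, $r>2$ | $\lVert z\rVert_{(r)}$ | $2^{-l/r}$ |
| $\mathcal E_2$ | $\max_lw_lz_l$ | $(l+1)^{1/2}2^{-l/2}$ |
| $\mathcal E_d$, $d\ge3$ | $\max_lw_lz_l$ | $2^{-l/d}$ |

Let $R_n$ be the supremum of $\sqrt n\,\mathbb E\|\hat g_n-g_0\|_n$ over the family. Our main result, proved in Theorems 2.8 and 2.10, is
$$c\,\Phi(a_0,\dots,a_m)\le R_n\le C\,\Phi(a_0,\dots,a_m). \tag{1.3}$$
Throughout, the positive constants $c,C$, and those implied by $\asymp$, may depend on $A,r$ or $K,d$. Except in Section 3, they depend neither on $n$ nor on the error distribution.

For $\mathcal D_2$, we also use the blocks $I_j=\{l\le m:2^j\le l+1<2^{j+1}\}$. Grouping the terms of $\Psi$ by blocks and summing a geometric series gives
$$\Psi(z)^2\asymp\sum_j4^jb_j(z)^2,\qquad b_j(z)=\max_{l\in I_j}2^{-l/2}z_l. \tag{1.4}$$

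Finally, for $\xi\in\mathbb R^n$, put
$$h_i(g,\rho)=\frac1\rho\sup_{g'\in B(g,\rho)}|g'_i-g_i|,\qquad Z_\xi(g,\rho)=\frac1\rho\sup_{g'\in B(g,\rho)}|\langle\xi,g'-g\rangle|.$$
We call the normalized envelope $h_i\le1$ the *leverage* of observation $i$. In a linear model, $h_i^2$ is the $i$-th diagonal entry of the hat matrix.

## 2. Main results

Since $g_0\in\mathcal G$, we have $|\hat t|^2\le2\langle\epsilon,\hat t\rangle$. As in VAN DE GEER (1986), this is applied on shells:
$$\rho/2<|\hat t|\le\rho\quad\Longrightarrow\quad Z_\epsilon(g_0,\rho)>\rho/8. \tag{2.1}$$
We need three standard inequalities.

**LEMMA 2.1:** *(a) Let each of $S_1,\dots,S_M$ be a sum of independent centred variables bounded by $b$, with $\operatorname{var}S_j\le4b^2$. Then $\mathbb E\max_j|S_j|\le Cb\log(2M)$. In particular, the maximum of $M$ sums of independent indicators, each sum having mean at most $4$, has expectation at most $C\log(2M)$.*

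*(b) For independent events $E_i$, we have $\mathbb P(\bigcup E_i)\ge\frac12\min\{1,\sum\mathbb P(E_i)\}$.*

*(c) Let the $\xi_i$ be independent and symmetric. Put $Z=Z_\xi(g,\rho)$ and $X=\max_ih_i(g,\rho)|\xi_i|$. Then*
$$\mathbb P(X>x)\le2\mathbb P(Z>x),\qquad\mathbb P(Z>3x)\le4\mathbb P(Z>x)^2+\mathbb P(X>x).$$

PROOF: Part (a) follows from Bernstein's inequality and a union bound, and (b) from $1-u\le e^{-u}$. Part (c) consists of the inequalities of Lévy and Hoffmann-Jørgensen (LEDOUX AND TALAGRAND (1991, Propositions 2.3 and 6.7)), applied to the seminorm $\xi\mapsto Z_\xi$. □

Let $S$ be a finite subset of the unit ball of $\mathbb R^n$, containing $0$, with $N(\delta,S)\le A\delta^{-r}$ for $\delta\le1$. Our bounds will be uniform in $S$. By monotone convergence, they extend to the rescaled balls in (1.1).

We arrange $S$ in a tree. Level $0$ is $V_0=\{0\}$. Level $k\ge1$ is a copy $V_k$ of a maximal subset of $S$ with mutual distances exceeding $2^{-k}$. Thus $\operatorname{card}V_k\le C2^{kr}$. Give each $v\in V_k$ a parent $v^-\in V_{k-1}$ such that $u(v)=v-v^-$ has norm at most $2^{1-k}$, and label this edge by $v$. Each $t\in S$ has a branch $t^0,t^1,\dots$ which is eventually equal to $t$. Define
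$$F_i=\max_{t\in S}|t_i|,\qquad\Delta_{k,i}(t)=\max_{j,j'\ge k}|t_i^j-t_i^{j'}|,$$
$$J(k,\alpha)=\max_{t\in S}\operatorname{card}\{i:|\xi_i|\Delta_{k,i}(t)>\alpha\}.$$

The next two lemmas truncate along the chain, as in OSSIANDER (1987) and ANDERSEN, GINÉ, OSSIANDER AND ZINN (1988). Each outlier is charged once, however many links it affects.

**LEMMA 2.2:** *Let the $\xi_i$ be independent and symmetric, with $\mathbb E\xi_i^2\le1$ and $F_i|\xi_i|\le1$. For every integer $L\ge1$,*
$$\mathbb E\max_{t\in S}|\langle\xi,t\rangle|\le CL^2+4\sum_{l\ge0}2^{-l}\,\mathbb EJ(Ll,2^{-l}).$$

PROOF: Write $\langle\xi,t\rangle=\sum_{k\ge1}\sum_i\xi_iu_i(t^k)$. Call a term at level $k$ *small* if its absolute value is at most $2^{-k}$, and *large* otherwise. By Lemma 2.1(a), the small terms contribute at most $C\sum_kk2^{-k}$ to the expected maximum.

By Chebyshev's inequality, the number of large terms at a given vertex has mean at most $4$. Its maximum $Q_k$ over $V_k$ therefore satisfies $\mathbb EQ_k\le Ck$.

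Fix $t$. For each $i$ having a large term on the branch of $t$, let $\kappa_i$ be the first level at which this happens. Put $\zeta_i=|\xi_i|\Delta_{\kappa_i-1,i}(t)$, so that $2^{-\kappa_i}<\zeta_i\le2$. The sum of the large terms with index $i$ equals $\xi_i(t_i-t_i^{\kappa_i-1})$ minus the small terms with that index at levels beyond $\kappa_i$. Its absolute value is thus at most $\zeta_i+2^{-\kappa_i}\le2\zeta_i$.

At most $J(Ll,2^{-l})$ indices have both $\zeta_i>2^{-l}$ and $\kappa_i>Ll$. Hence
$$\sum_i\zeta_i\le\sum_{l\ge0}2^{1-l}\Big(\sum_{k=1}^{Ll}Q_k+J(Ll,2^{-l})\Big).$$
The right side does not depend on $t$. Take expectations. □

**LEMMA 2.3:** *Let $\mathcal G$ satisfy (1.1) at each of its points. Let the $\xi_i$ be independent and symmetric, with $\mathbb E\xi_i^2\le\lambda^2$ and*
$$\sum_i\mathbb P(h_i(g,\rho)|\xi_i|>\lambda)\le1\qquad\text{for all }g\in\mathcal G,\ \rho>0.$$
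*Fix $g,\rho$, and put $\xi_i'=\xi_i1(h_i(g,\rho)|\xi_i|\le\lambda)$. Then $\mathbb EZ_{\xi'}(g,\rho)\le C\lambda$.*

PROOF: We may take $g=0$, $\rho=1$ and $\lambda=1/4$. Let $S\subset B(0,1)$ be as above. If $t^l=v$, the rest of the branch lies in $B(v,2^{1-l})$. Hence $\Delta_{l,i}(t)\le2^{2-l}h_i(v,2^{1-l})$, and
$$J(l,2^{-l})\le\max_{v\in V_l}\operatorname{card}\{i:h_i(v,2^{1-l})|\xi_i|>\lambda\}.$$
By Lemma 2.1(a), the expectation is at most $C(l+1)$. Apply Lemma 2.2 to $\xi'$, with $L=1$. □

This already gives a criterion for individual models. Polynomial deviation bounds hold, uniformly in the true function and the noise level, exactly when single outliers permit them.

**THEOREM 2.4:** *Let $\mathcal G$ satisfy (1.1) at each of its points. Let $y=g_0+\sigma\epsilon$, where the $\epsilon_i$ are independent and symmetric with $\mathbb E\epsilon_i^2\le1$. They need not be identically distributed. For $p>0$ and $H,H'\ge1$, consider the statements*

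*(a) $\sum_i\mathbb P(h_i(g,\rho)|\epsilon_i|>x)\le(H/x)^p$ for all $g\in\mathcal G$, $\rho>0$ and $x\ge H$;*

*(b) $\mathbb P(\|\hat g_n-g_0\|_n>\sigma xn^{-1/2})\le(H'/x)^p$ for all $g_0\in\mathcal G$, $\sigma>0$ and $x>0$.*

*Then (a) implies (b) with $H'=CH$, and (b) implies (a) with $H=CH'$. Here $C$ also depends on $p$.*

PROOF: Assume (a), and write $Z=Z_\epsilon(g_0,\rho)$. Put $\eta=3^{-p}/8$ and $\lambda=H(2/\eta)^{1/p}$. The truncation in Lemma 2.3 changes $\epsilon$ with probability at most $\eta/2$. By Markov's inequality, $\mathbb P(Z>x_0)\le\eta$ for some $x_0=CH\ge H$.

By Lemma 2.1(c), the numbers $\beta_j=3^{jp}\,\mathbb P(Z>3^jx_0)$ satisfy $\beta_{j+1}\le\beta_j/2+3^p$. They are therefore bounded, and $\mathbb P(Z>x)\le(CH/x)^p$ for all $x$. Summing (2.1), for the errors $\sigma\epsilon$, over $\rho=2^j\sigma x$ with $j\ge1$ gives (b).

Now assume (b). Define $Y(\rho)$ as $Z_\epsilon(g_0,\rho)$, but without the absolute value. Put $\psi(x)=\sup_{g_0,\rho}\mathbb P(Y(\rho)>x)$. Given $\rho$ and $x$, take $\sigma=2\rho/x$. The vector $\hat t$ maximizes $2\sigma\langle\epsilon,t\rangle-|t|^2$ over $\mathcal G-g_0$. So if $|\hat t|\le\rho/2$, then
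$$2\sigma\rho Y(\rho)-\rho^2\le\sigma\rho Y(\rho/2),$$
that is, $Y(\rho/2)\ge2Y(\rho)-x/2$. It follows that
$$\psi(x)\le(4H'/x)^p+\psi(3x/2).$$
Since $Y\le|\epsilon|$, the function $\psi$ vanishes at infinity. Iteration gives $\psi(x)\le(CH'/x)^p$. By symmetry and Lemma 2.1(c), $\mathbb P(\max_ih_i|\epsilon_i|>x)\le4\psi(x)$. Lemma 2.1(b) now yields (a). □

In $\mathcal D_r$, condition (1.1) is assumed only at $g_0$. The tree may then be very irregular, and Lemma 2.3 is not available. Instead, we count in how many separate places an observation can act. Let $\nu_i(h)$ be the largest number of edge-disjoint descending paths whose endpoints differ by more than $h$ in coordinate $i$. Put $\nu=\sum_i\nu_i$. These functions are nonincreasing and vanish on $[2,\infty]$.

**LEMMA 2.5:** *If $r\ne2$, then $\nu(h)\le Ch^{-\max(r,2)}$. If $r=2$, then*
$$\int_\delta^\infty h\,\nu(h)\,dh\le C\log^2(e+1/\delta),\qquad\delta>0.$$

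PROOF: Let $\delta<2$ and $h\ge\delta$, and put $D=\lceil\log_2(4/\delta)\rceil$. Along any path, the edges at levels beyond $D$ change a coordinate by at most $h/2$. Delete those edges. Each path $P$ counted in $\nu_i(h)$ still satisfies
$$\sum_{v\in P}|u_i(v)|>h/2.$$
Also, $\sum_{v\in V_k}|u(v)|^2\le C\gamma^{2k}$, where $\gamma=2^{r/2-1}$.

For $r\ne2$, take $\delta=h$. With $k(v)$ denoting the level of $v$, the Cauchy–Schwarz inequality gives
$$h^2/4\le\Big(\sum_{k\le D}\gamma^k\Big)\sum_{v\in P}\gamma^{-k(v)}u_i(v)^2.$$
Sum over the paths and over $i$. This gives $h^2\nu(h)\le C(\sum_{k\le D}\gamma^k)^2$, as required.

For $r=2$, the edges with $|u_i(v)|\le h/(4D)$ contribute at most $h/4$ to a path. Hence
$$h\,\nu(h)\le4\sum_i\sum_{k(v)\le D}|u_i(v)|\,1(h<4D|u_i(v)|).$$
The integral over $h\ge\delta$ is at most $16D\sum_{k(v)\le D}|u(v)|^2\le CD^2$. □

The next lemma reaches the critical number of moments. Large outliers may occur at many levels of the tree, but by independence few of them lie on a common branch.

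**LEMMA 2.6:** *Let the $\xi_i$ be independent and symmetric, with $\mathbb E\xi_i^2\le1$. Suppose that, for some $M>0$ and $\beta\ge2$,*
$$\sum_i\mathbb E\,\nu_i(\alpha/|\xi_i|)\le M\max(\alpha^{-\beta},\alpha^{-2}),\qquad\alpha>0. \tag{2.2}$$
*Then $\mathbb E\max_{t\in S}|\langle\xi,t\rangle|$ is bounded in terms of $A,r,M,\beta$.*

PROOF: If $F_i>h$, then $\nu_i(h)\ge1$. Therefore
$$\sum_i\mathbb P(F_i|\xi_i|>x)\le Mx^{-2},\qquad x\ge1. \tag{2.3}$$
The coordinates with $F_i|\xi_i|>1$ thus contribute at most $2M$ to the expected maximum. Replacing them by zero preserves (2.2), so we may assume $F_i|\xi_i|\le1$.

Fix $k$ and $\alpha\le1$. For a vertex $v$ at a level beyond $k$, let $\bar v$ be its ancestor in $V_k$. Let $W_i$ be the set of such vertices $v$ with the following two properties:

- $v$ is the first vertex on the path from $\bar v$ at which $|\xi_i||v_i-\bar v_i|>\alpha/4$;
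- some descendant $v'$ of $v$, possibly $v$ itself, has $|\xi_i||v'_i-\bar v_i|>\alpha/2$.

No member of $W_i$ descends from another. The paths from $v^-$ to $v'$ are therefore edge-disjoint, and
$$\operatorname{card}W_i\le\nu_i(\alpha/(4|\xi_i|)).$$
Note that $W_i$ depends on $\xi_i$ only.

Let $U_j(v)$ be the sum of $|u_j|$ over the edges from $\bar v$ to $v$. These numbers are deterministic, and $\sum_jU_j(v)^2\le4^{1-k}$ by the triangle inequality.

Fix $t$. Whenever $|\xi_i|\Delta_{k,i}(t)>\alpha$, the branch of $t$ meets $W_i$. Among these indices, choose an $i$ whose meeting vertex $v$ is deepest. Each of the other indices $j$ satisfies $|\xi_j|U_j(v)>\alpha/4$. Consequently
$$J(k,\alpha)\le1+\sum_i\sum_{v\in W_i}\sum_{j\ne i}1(|\xi_j|U_j(v)>\alpha/4).$$
By independence, Chebyshev's inequality and (2.2),
$$\mathbb EJ(k,\alpha)\le1+M(4/\alpha)^{\beta+2}4^{1-k}.$$
If $2L\ge\beta+2$, then $\mathbb EJ(Ll,2^{-l})$ is bounded in $l$. Apply Lemma 2.2. □

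For $\mathcal E_d$, the leverages are limited by a capacity estimate. On $[0,1]$, let $\phi(h)$ equal $h^2$ if $d=1$, $h^2/\log(e/h)$ if $d=2$, and $h^d$ if $d\ge3$. Then $\phi(w_l)\asymp2^{-l}$, and $\phi(h/x)\le x^{-2}\phi(h)$ for $x\ge1$.

**LEMMA 2.7:** *For every model in $\mathcal E_d$ and all $g,\rho$, we have $\sum_i\phi(h_i(g,\rho))\le C$.*

PROOF: Let $U$ be the closed unit ball of $\mathbb R^d$. Rescale the parametrization and extend it by Kirszbraun's theorem. This gives a $K$-Lipschitz map $f:U\to\mathbb R^n$ with $f(0)=0$, whose image contains $(B(g,\rho)-g)/\rho$. Almost everywhere, $\sum_i|\nabla f_i|^2\le dK^2$. The energies $E_i=\int_U|\nabla f_i|^2$ therefore have bounded sum.

By GILBARG AND TRUDINGER (1983, Lemma 7.16), $f_i(\theta)$ differs from its average over $U$ by at most
$$C\int_U|\theta-\tau|^{1-d}|\nabla f_i(\tau)|\,d\tau.$$
Use $|\nabla f_i|\le K$ where $|\theta-\tau|\le\delta$, and the Cauchy–Schwarz inequality elsewhere. For a constant $C_1\ge1$ and all $\delta\le1$, this gives
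$$h_i\le C_1\delta+C_1\Big(E_i\int_\delta^2x^{1-d}\,dx\Big)^{1/2}.$$
Taking $\delta=h_i/(2C_1)$, we get $\phi(h_i)\le CE_i$. □

We can now prove the upper bound in (1.3).

**THEOREM 2.8:** *For each of the families, $R_n\le C\Phi(a)$.*

PROOF: The families are invariant under scaling, so assume $\Phi(a)=1$. Let $\xi_i$ be $\epsilon_i1(|\epsilon_i|\le q_m)$ multiplied by an independent random sign. By (1.2), for every nondecreasing $f\ge0$,
$$\mathbb Ef(|\xi_1|)\le2\sum_{l=0}^m2^{-l}f(a_l). \tag{2.4}$$
In particular, $\mathbb E\xi_1^2\le2$. We claim that, for all $\rho>0$ and with $h_i=h_i(g_0,\rho)$,
$$\mathbb EZ_\xi(g_0,\rho)\le C,\qquad\sum_i\mathbb P(h_i|\xi_i|>x)\le Cx^{-2}\quad(x\ge1). \tag{2.5}$$

*The families $\mathcal D_r$.* By Lemma 2.6 applied to $\xi/2$, and by (2.3), it suffices to verify (2.2). For $r\ne2$, this follows from Lemma 2.5 and (2.4), with $\beta=\max(r,2)$.

For $r=2$, write $b_j=b_j(a)$. For $l\in I_j$, put $\delta_l=\alpha2^{-l/2}/b_j\le\alpha/a_l$. Then
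$$2^{-l}\nu(\alpha/a_l)\le\frac{b_j^2}{\alpha^2}\,\delta_l^2\,\nu(\delta_l)\le\frac{4b_j^2}{\alpha^2}\int_{\delta_l/\sqrt2}^{\delta_l}h\,\nu(h)\,dh.$$
For fixed $j$, these intervals do not overlap, and they lie above $c\alpha2^{-2^j}$. By (2.4), Lemma 2.5 and (1.4),
$$\mathbb E\,\nu(\alpha/|\xi_1|)\le C\alpha^{-2}\sum_jb_j^2\big(2^j+\log_+(1/\alpha)\big)^2\le C\max(\alpha^{-3},\alpha^{-2}).$$

*The families $\mathcal E_d$.* Here $q_l\le1/w_l$ for $l\le m$, and the $w_l$ are nonincreasing with $w_0=1$. The probability $\mathbb P(|\xi_1|>1/h)$ is zero for $h\le w_m$. It is at most $2^{-l}\le C\phi(h)$ for $w_{l+1}<h\le w_l$, $l<m$. Thus, by Lemma 2.7,
$$\sum_i\mathbb P(h_i(g,\rho)|\xi_i|>x)\le C\sum_i\phi(h_i(g,\rho)/x)\le Cx^{-2}$$
for all $g,\rho$ and $x\ge1$. Apply Lemma 2.3 with $\lambda$ a large constant. The same tail bound shows that the coordinates removed there contribute at most $C$ in expectation. This proves (2.5).

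*Conclusion.* By (2.5) and Lemma 2.1(c), $\mathbb P(Z_\xi>x)\le Cx^{-2}$. Let $\epsilon_i'$ be the centred version of $\epsilon_i1(|\epsilon_i|\le q_m)$. Symmetrization gives
$$\mathbb EZ_{\epsilon'}(g_0,\rho)^{3/2}\le\mathbb E(2Z_\xi(g_0,\rho))^{3/2}\le C.$$

It remains to treat $\epsilon-\epsilon'$. With $Y_i=|\epsilon_i|1(|\epsilon_i|>q_m)$, we have
$$Z_{\epsilon-\epsilon'}(g_0,\rho)\le\sum_ih_i(Y_i+\mathbb EY_i).$$
The $i$-th largest leverage is at most $Cw_{\lfloor\log_2i\rfloor}$. For $\mathcal E_d$, this follows from Lemma 2.7. For $\mathcal D_r$, it follows from $\operatorname{card}\{i:F_i>h\}\le\nu(h)$ and Lemma 2.5, which for $r=2$ gives $\nu(h)\le Ch^{-2}\log^2(e+1/h)$.

Since the $Y_i$ are i.i.d., $Z_{\epsilon-\epsilon'}(g_0,\rho)$ is stochastically smaller than
$$X=C\sum_iw_{\lfloor\log_2i\rfloor}(Y_i+\mathbb EY_i),$$
which does not depend on $\rho$. Moreover,
$$\mathbb EX\le C2^{-m}a_m\sum_{l\le m}2^lw_l\le Cw_ma_m\le C.$$
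Now (2.1) gives
$$\mathbb E|\hat t|\le1+\sum_{j\ge1}2^j\big(C2^{-3j/2}+\mathbb P(X>2^{j-4})\big)\le C.\qquad\square$$

For the lower bounds, we take $g_0=0$ and use models that look the same at all dyadic scales. Let $\tilde\epsilon$ be the difference of $\epsilon$ and an independent copy. Define $\tilde q_l,\tilde a_l$ accordingly, and write $h_i=h_i(0,1)$ and $Z_\xi=Z_\xi(0,1)$.

**LEMMA 2.9:** *(a) If $\mathcal G=-\mathcal G=2\mathcal G$, then*
$$\mathbb P(\max_ih_i|\tilde\epsilon_i|>4x)\le2\mathbb P(Z_{\tilde\epsilon}>4x)\le4\mathbb P(|\hat t|>x).$$

*(b) Let $S=\{t_\omega:\omega\in\{\pm1\}^D\}$, with $|t_\omega|\asymp1$. Suppose that $|t_\omega-t_{\omega'}|\asymp2^{-k/r}$ whenever the common initial segment of $\omega\ne\omega'$ has length $k$. Then the model generated by $S$,*
$$\mathcal G=\{0\}\cup\bigcup_{j\in\mathbb Z}\pm2^jS,$$
*is closed and satisfies (1.1) at each of its points. Its leverages satisfy $h_i\ge c\max_\omega|t_{\omega,i}|$.*

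PROOF: (a) Let $Z^*=\sup\{\langle\epsilon,t\rangle/|t|:0\ne t\in\mathcal G\}\ge Z_\epsilon$. We may assume $Z^*>0$. Every direction occurring in $\mathcal G$ occurs with a length in $[2Z^*/3,4Z^*/3]$. Hence
$$\tfrac89(Z^*)^2\le2\langle\epsilon,\hat t\rangle-|\hat t|^2\le(Z^*)^2-(Z^*-|\hat t|)^2,$$
and so $|\hat t|\ge Z_\epsilon/2$. Now use the triangle inequality for $Z$, and Lemma 2.1(c).

(b) Grouping words by their initial segments shows that $S$ satisfies (1.1) at each point. If $\rho\le|t|/2$, the ball $B(t,\rho)$ meets only boundedly many of the sets $\pm2^jS$, and (1.1) follows.

Otherwise, the ball meets only sets with $2^j\le C\rho$. Those with $2^j\le c\delta$ lie in a single $\delta$-ball. Each of the others is covered by $C(2^j/\delta)^r$ such balls, and these numbers sum to at most $C(\rho/\delta)^r$. The remaining assertions are immediate. □

The tree in Step 2 below is that of discounted branching random walks (ATHREYA (1985), AÏDÉKON, HU AND SHI (2024)). Step 3, like the case $r=2$ of Lemma 2.5, is related to the Rademacher–Menshov inequality and its sharpness (see KASHIN AND SAAKYAN (1989)).

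**THEOREM 2.10:** *For every $n$, each family contains a model with*
$$\mathbb P\big(|\hat t|\ge c\,\Phi(\tilde q)\big)\ge c. \tag{2.6}$$
*Moreover, $R_n\ge c\,\Phi(a)$. The models used satisfy (1.1) at every point. For $\mathcal E_d$ and $n\ge d$, they have $\Theta=\mathbb R^d$.*

PROOF: It suffices to treat the terms of $\Phi(\tilde q)$ by separate models. Terms equal to zero need no treatment. Integration over the intervals $(2^{-l-1},2^{-l}]$ gives
$$\mathbb E\min(|\tilde\epsilon_1|,\tilde q_m)^s\ge\tfrac12\|\tilde q\|_{(s)}^s. \tag{2.7}$$

*Step 1: the term $\|\tilde q\|_{(2)}$.* For $\mathcal D_r$, take the model generated by the single vector $n^{-1/2}(1,\dots,1)$. For $\mathcal E_d$, take a linear space of dimension $\min(d,n)$ containing this vector. Then $Z_{\tilde\epsilon}\ge n^{-1/2}|\sum_i\tilde\epsilon_i|$.

Let $Q=\sum_i\min(|\tilde\epsilon_i|,\tilde q_m)^2$. By (1.2), $\mathbb EQ\ge\tilde q_m^2$. Hence $\operatorname{var}Q\le\tilde q_m^2\,\mathbb EQ\le(\mathbb EQ)^2$. Apply the Paley–Zygmund inequality to $Q$, and then, given the $|\tilde\epsilon_i|$, to $(\sum_i\tilde\epsilon_i)^2$. It follows that $(\sum_i\tilde\epsilon_i)^2\ge\mathbb EQ/4$ with probability at least $c$. By (2.7) and Lemma 2.9(a),
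$$\mathbb P(|\hat t|\ge c\|\tilde q\|_{(2)})\ge c.$$

This proves (2.6) if $\Psi=0$ or if $m$ is bounded by a constant. In Steps 2–4 we may therefore assume $m\ge15$, and for $\mathcal E_d$ also $2^{m-1}\ge d$. By Lemmas 2.1(b) and 2.9(a), a model with $\mathcal G=-\mathcal G=2\mathcal G$ and
$$\sum_i\mathbb P(h_i|\tilde\epsilon_i|\ge c\Gamma)\ge c \tag{2.8}$$
satisfies $\mathbb P(|\hat t|\ge c\Gamma)\ge c$. We write $\omega|k$ for the first $k$ letters of a word $\omega$.

*Step 2: $\mathcal D_r$ with $r>2$.* Index $2^m-1$ of the coordinate vectors $e$ by the words of length less than $m$. Put
$$t_\omega=\sum_{k=0}^{m-1}2^{-k/r}e_{\omega|k},\qquad\omega\in\{\pm1\}^{m-1}.$$
Lemma 2.9(b) applies. The $2^k$ coordinates indexed by words of length $k$ have leverages at least $c2^{-k/r}$.

Suppose that $x>0$ satisfies
$$\sum_{k<m}2^k\,\mathbb P(|\tilde\epsilon_1|>2^{k/r}x)\le\tfrac12.$$
The last term shows that $\tilde q_m^r\le2^mx^r$. Since $\min(u,2^m)\le1+\sum_{k<m}2^k1(u>2^k)$, inequality (2.7) then gives $\Psi(\tilde q)^r\le3x^r$. This is false for $x=\Psi(\tilde q)/2$. Thus (2.8) holds with $\Gamma=\Psi(\tilde q)$.

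*Step 3: $\mathcal D_2$.* Let $I_{j^*}$ be the block containing $m$, and let $j$ range over $4,\dots,j^*$. Given $l_j\in I_j$ and weights $\pi_j\ge0$ with sum one, put
$$k_j=\big\lfloor l_j-1+\log_2(\pi_j+2^{-j-1})\big\rfloor.$$
Then $\sum_j2^{k_j}\le n$ and $k_j\ge2^j-j-3\ge2^{j-1}$. Reserve disjoint groups of coordinates, and index group $j$ by the words $\eta\in\{\pm1\}^{k_j}$.

Let $D=2^{j^*-1}$ and $\omega\in\{\pm1\}^D$. For $2^{j-2}\le k<2^{j-1}$, let $\chi_k^\omega$ be the Haar vector supported on group $j$ with entries
$$\chi_k^\omega(\eta)=2^{-k_j/2}\,\omega_{k+1}\eta_{k+1}\,1(\eta|k=\omega|k).$$
Its norm is $2^{-k/2}$, and vectors with different $k$ are orthogonal. Suppose that the common initial segment of $\omega\ne\omega'$ has length $\kappa$. Then $\chi_k^\omega$ and $\chi_k^{\omega'}$ are equal for $k<\kappa$, opposite for $k=\kappa$, and disjointly supported for $k>\kappa$. So Lemma 2.9(b) applies, with $r=2$, to
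$$t_\omega=\sum_{k=4}^{D-1}\chi_k^\omega.$$
Choosing $\omega$ to agree with $\eta$ in the first $2^{j-1}$ letters shows that every leverage in group $j$ is at least $c2^j2^{-k_j/2}$.

Now let $l_j$ attain the maximum $b_j=b_j(\tilde q)$, and put
$$\Gamma^2=\sum_{j\ge4}4^jb_j^2,\qquad\pi_j=4^jb_j^2/\Gamma^2.$$
The $j$ with $\pi_j\ge2^{-j-1}$ carry at least half of the total weight. For these, $\pi_j/4\le2^{k_j-l_j}\le\pi_j$. Hence
$$2^j2^{-k_j/2}\,\tilde q_{l_j}\ge\Gamma,\qquad2^{k_j}\,\mathbb P(|\tilde\epsilon_1|\ge\tilde q_{l_j})\ge\pi_j/4.$$
This proves (2.8). It suffices, because $\Psi(\tilde q)\le C\Gamma+C\|\tilde q\|_{(2)}$ by (1.4).

*Step 4: $\mathcal E_d$ with $d\ge2$.* Fix $1\le l\le m$, and put $M=2^{l-1}$. Choose $\tau_1,\dots,\tau_M$ within distance $1/4$ of $(3/2,0,\dots,0)$, with mutual distances at least $2\delta$. Here $\delta=c_dM^{-1/d}$ for a suitable $c_d\le1/8$. Define
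$$f_i(\theta)=\begin{cases}(\delta-|\theta-\tau_i|)_+,&d\ge3,\\[4pt](Ml)^{-1/2}\log_+\dfrac1{4\max(\delta,|\theta-\tau_i|)},&d=2.\end{cases}$$
In both cases $f_i(\tau_i)\ge cw_l$.

Also, $\sum_i|\nabla f_i|^2\le C$ almost everywhere. For $d\ge3$, the supports do not overlap. For $d=2$, at most $C4^k$ of the $\tau_i$ lie within $2^k\delta$ of a given point. The sum is therefore at most $C(Ml)^{-1}\delta^{-2}\log(1/\delta)\le C$.

The map $f=(f_1,\dots,f_M)$ vanishes outside the ball of radius $1/2$ around $(3/2,0,\dots,0)$. The images of this ball under multiplication by $\pm2^j$ do not overlap. Hence
$$\bar f(\theta)=\sum_{j\in\mathbb Z}2^j\big(f(2^{-j}\theta)-f(-2^{-j}\theta)\big)$$
is $C$-Lipschitz. For a small constant $c_K>0$, the model
$$\mathcal G=\{(\theta,c_K\bar f(\theta),0,\dots,0):\theta\in\mathbb R^d\}\subset\mathbb R^n,$$
parametrized by $\theta/\sqrt n$, belongs to $\mathcal E_d$. It satisfies $\mathcal G=-\mathcal G=2\mathcal G$, and $M$ of its leverages are at least $cw_l$. By (1.2), condition (2.8) holds with $\Gamma=w_l\tilde q_l$. Since $\tilde q_0=0$, the best choice of $l$ completes the proof of (2.6).

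*Step 5: the risk.* By (2.6), $R_n\ge c\,\Phi(\tilde q)$. Each family also contains a model of the above kind with at least $2^{m-1}$ leverages of size at least $cw_m$. Indeed, if $\Psi=0$ or $m$ is bounded, use Step 1. Otherwise use Step 2, or Step 3 with $\pi_{j^*}=1$ and $l_{j^*}=m$, or Step 4 with $l=m$. Integrating Lemma 2.9(a) and using Lemma 2.1(b), we obtain $R_n\ge cw_m\tilde a_m$.

For $l<m$, we have $\tilde a_l\le\frac12(\tilde a_{l+1}+\tilde q_{l+1})$. The functional $\Phi$ is monotone, homogeneous and subadditive. The shift $z\mapsto(z_1,\dots,z_m,0)$ increases it by a factor of at most $\sqrt2$. Hence
$$\Phi(\tilde a)\le2^{-1/2}\big(\Phi(\tilde a)+\Phi(\tilde q)\big)+Cw_m\tilde a_m,$$
so that $\Phi(\tilde a)\le CR_n$. Finally, $a_l=\min_{x\ge0}\{x+2^l\,\mathbb E(|\epsilon_1|-x)_+\}$, and Jensen's inequality gives $a_l\le\tilde a_l$. □

The conditions of Table 1 now follow.

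**THEOREM 2.11:** *Fix one of the families and an error distribution. The following are equivalent.*

*(i) $\|\hat g_n-g_0\|_n=\mathcal O_P(n^{-1/2})$ for every sequence of models from the family.*

*(ii) $\sup_nR_n<\infty$.*

*(iii) $\mathbb E\epsilon_1^2<\infty$, and the condition in Table 1 holds.*

PROOF: For an infinite sequence, let $\Phi_\infty$ be the increasing limit of $\Phi$ as $m\to\infty$. We have $q_l\le a_l\le\sum_{k\ge1}2^{-k}q_{l+k}$. By the shift bound in Step 5, $\Phi_\infty(q)\asymp\Phi_\infty(a)$, and likewise for $\tilde\epsilon$.

By (1.3), statement (ii) means that $\Phi_\infty(a)<\infty$. It clearly implies (i). Conversely, (i) and (2.6) give $\Phi_\infty(\tilde q)<\infty$. Hence $\Phi_\infty(a)\le\Phi_\infty(\tilde a)<\infty$.

It remains to see that $\Phi_\infty(q)<\infty$ is equivalent to (iii). The series $\sum_l2^{-l}q_l^s$ converges exactly when $\mathbb E|\epsilon_1|^s<\infty$. For $\mathcal E_d$, the bound $q_l=\mathcal O(1/w_l)$ is the stated tail bound written in terms of quantiles.

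For $\mathcal D_2$, normalize so that $\mathbb E\epsilon_1^2=1$, and put
$$U_k=\sup_{l\ge k}2^{-l}q_l^2,\qquad V(x)=\sup_{u\ge x}u^2\,\mathbb P(|\epsilon_1|>u).$$
We claim that
$$\tfrac12V(2^{k/2})\le U_k\le2^{-k/2}+V(2^{k/4}).$$
For the first inequality, let $u\ge2^{k/2}$ and $2^{-l-1}<\mathbb P(|\epsilon_1|>u)\le2^{-l}$. Then $l\ge k$ and $u<q_{l+1}$. For the second, either $q_l\le2^{k/4}$, or we can let $u\uparrow q_l$ in the definition of $V(2^{k/4})$. Thus $\sum_k(k+1)U_k$ converges exactly when the integral in Table 1 does. □

## 3. Applications

### 3.1. Errors with regular tails

**LEMMA 3.1.1:** *Let $\mathbb P(|\epsilon_1|>x)\asymp x^{-\gamma}$ for large $x$, where $\gamma>2$. For $\mathcal D_r$ with $r>2$,*
$$R_n\asymp\begin{cases}1,&\gamma>r,\\(\log n)^{1/r},&\gamma=r,\\n^{1/\gamma-1/r},&\gamma<r.\end{cases}$$
*For $\mathcal E_d$ with $d\ge3$, we have $R_n\asymp\max(1,n^{1/\gamma-1/d})$.*

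PROOF: Insert $a_l\asymp2^{l/\gamma}$ in (1.3). □

Thus Student errors with $d\ge3$ degrees of freedom give the rate $n^{-1/2}$ in every bi-Lipschitz model with $d$ parameters. They do not give it in every model of metric dimension $d$.

**LEMMA 3.1.2:** *Let $\mathbb P(|\epsilon_1|>x)\asymp x^{-2}(\log x)^{-\gamma}$ for large $x$, where $\gamma>1$, so that the variance is finite. For $\mathcal D_2$, as $n\to\infty$,*
$$R_n\asymp\begin{cases}1,&\gamma>2,\\(\log\log n)^{1/2},&\gamma=2,\\(\log n)^{1-\gamma/2},&\gamma<2.\end{cases}$$

PROOF: Here $2^{-l}a_l^2\asymp(l+1)^{-\gamma}$. By (1.3), $R_n^2\asymp\sum_{k\le m}(k+1)^{1-\gamma}$. □

All these distributions satisfy the condition for $\mathcal E_2$, but finite variance alone does not imply it. For a counterexample, put masses $j^{-2}e^{-2j^3}$ at each of $\pm e^{j^3}$, $j\ge1$, and the remaining mass at zero.

### 3.2. Two-phase regression and a logarithmic singularity

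BIRGÉ (1983) relates minimax rates to the metric structure of the model. We give two models with equivalent metrics in which least squares requires different tails. Take $x_i=i$ and $\theta\in\{1,\dots,n\}$. The first model is the two-phase model $g_\theta(i)=1(i\le\theta)$. The second is $g_\theta(i)=\log(1+|i-\theta|)$.

The observations are $y=g_{\theta_0}+\sigma\epsilon$. Allowing every $\sigma$ covers signals whose amplitude shrinks with $n$.

**LEMMA 3.2.1:** *Let the errors be i.i.d. and symmetric, with variance one. Consider the bound*
$$\mathbb P(|\hat\theta_n-\theta_0|>\sigma^2x)\le C/x\qquad\text{for all }n,\ \theta_0,\ \sigma>0,\ x>0.$$
*In the two-phase model it always holds. In the logarithmic model it holds for some $C$ if and only if*
$$\mathbb P(|\epsilon_1|>x)=\mathcal O\big((x\log x)^{-2}\big). \tag{3.1}$$

PROOF: We first check that $|g_\theta-g_{\theta'}|^2\asymp D$ in both models, where $D=|\theta-\theta'|\ge1$. For the two-phase model there is equality. In the logarithmic model,
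$$|g_\theta-g_{\theta'}|^2\le4\sum_{k\ge1}\log^2(1+D/k)\le CD.$$
On the other hand, at least $D/4$ design points lie between $\theta$ and $\theta'$ and within $D/4$ of $\theta$. At these points the two functions differ by at least $\log(7/5)$.

Both models therefore satisfy (1.1) at every point, with $r=2$. The stated bound is equivalent to Theorem 2.4(b) with $p=2$, uniformly in $n$. We examine condition (a) of that theorem.

Let $D$ now be the largest value of $|\theta'-\theta|$ with $g_{\theta'}\in B(g_\theta,\rho)$. We may assume $D\ge1$, and we have $\rho\ge c\sqrt D$. In the two-phase model $\sum_ih_i^2\le C$, so Chebyshev's inequality gives (a).

In the logarithmic model, the indices with $|i-\theta|>2D$ have $h_i\le C\sqrt D/|i-\theta|$. Their squared leverages again have bounded sum. There are at most $5D$ other indices, and for these $h_i\le CD^{-1/2}\log(eD)$. Under (3.1), their contribution to (a) is at most
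$$5D\,\mathbb P\big(|\epsilon_1|>cx\sqrt D/\log(eD)\big)\le Cx^{-2}$$
for all $x\ge C$.

Conversely, take $\rho=C\sqrt n$, so that the ball is the whole model. For large $n$, every leverage is then at least $cn^{-1/2}\log n$. Condition (a) gives $n\,\mathbb P(|\epsilon_1|>C\sqrt n/\log n)\le1$ for all large $n$, which is (3.1). □
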